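# Bayesian A* Tree Search with Unknown Distributions: Optimal O(N) Convergence Rates for Road Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract** *Coughlan and Yuille proved that A\* follows a road of length N through a random tree with O(N) expected node expansions and bounded expected error. Their algorithm is built from the exact distributions of the road, the clutter and the geometry. Their theorem requires a finite alphabet and a condition stronger than positivity of the order parameter K. We show that the distributions need not be known, and that asymptotically nothing is lost by not knowing them. We give a single algorithm which, for every discrete or continuous ensemble with K > 0, has two properties. (i) Its expected cost is linear in N, with the smallest leading constant attainable by any algorithm that knows the ensemble and makes o(N) errors. (ii) Its expected error tends to the Bayes risk of an observer who knows the ensemble and reads the entire tree. The result holds for node expansions and also for active testing of arbitrary arcs. For alphabets of size J, we show that the road length beyond which linear cost can be guaranteed without knowing the ensemble is exp(Θ(J)).*

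Keywords: (I) Heuristic Search, (II) A\*, (III) Order Parameters, (IV) Universal Algorithms, (V) Active Testing.

## 1 Introduction

Heuristic search is often far cheaper on typical instances than in the worst case. Karp and Pearl [16] made this precise for trees with random costs. Coughlan and Yuille [6] did so for the road tracking problem of Geman and Jedynak [10], where a Bayesian model supplies both the reward and the ensemble of instances.

Their main result, Theorem 5 of [6], concerns a tree with branching factor $Q$. It involves two non-negative divergences $\Psi_1,\Psi_2$ and the order parameter $K=\Psi_1+\Psi_2-\log Q$. If the alphabet is finite and $\Psi_1>\log Q$, then A\* with the Bhattacharyya heuristic makes $O(N)$ expansions and $O(1)$ errors on average. The limits of detection are studied in [24],[2], and related noisy search models in [5],[4].

The problem has a close relative in coding theory. There A\* is the stack algorithm of Zigangirov [25] and Jelinek [15], and $K>0$ corresponds to transmission below the cutoff rate. Below this rate Fano's metric [7] gives linear expected work [22],[9], and above it no sequential decoder does [14],[3]. Relaxing $\Psi_1>\log Q$ to $K>0$ for a *known* ensemble is therefore a matter of classical technique, and we do not claim it as new.

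This leaves two questions. What can be done when the distributions are unknown and the only data is the unlabelled image being searched? And can one attain the best constant in front of $N$, when the competitors need not resemble A\*?

The closest earlier work we know is the universal sequential decoder of Lapidoth and Ziv [18], which does not know the channel. It does know the random code, and hence the statistics of the false paths, which here are unknown too. Guarantees for learning heuristics [21], selecting algorithms [11], and self-improving algorithms [1] assume a supply of training instances.

We answer both questions. Our main result, Theorem 9, gives one algorithm which is told only $N$ and $Q$. Whenever $K>0$, both its cost and its error are asymptotically optimal among *all* algorithms that know the ensemble. Theorems 4 and 6 show that ignorance does have a price on short roads, and that the price disappears at a length exponential in the alphabet size.

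The proofs have three ingredients: (i) a test which confirms that a path is on the road without using the road's statistics, (ii) a race between candidate rewards, which labels the first $\sqrt N$ arcs of the road, and (iii) a recursion which turns any short, slightly unreliable search procedure into a long, very reliable one at almost the same cost per arc.

Several ideas are borrowed. The race is in the spirit of Levin's universal search [19], and learning from the output of a weaker search is the bootstrap idea of [13]. Stored procedures go back to macro-operators [17]. Checking a tentative answer and retrying is familiar from feedback coding [23], and correcting errors at every scale from [8].

Section (2) defines the ensemble and the benchmarks. Section (3) gives the exponential bounds we need. Section (4) proves linear convergence with unknown distributions and treats the alphabet size. Section (5) obtains the optimal constant and error. Two approximation lemmas are in the Appendix.

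## 2 Mathematical Formulation of Road Tracking

Each node of a rooted tree has $Q\ge2$ children, reached by *turns* $a\in\{1,\dots,Q\}$. We write $v_i$ for the ancestor of $v$ at depth $i$. The road $x_0,x_1,\dots$ starts at the root, and its turns are i.i.d. with law $P_{\Delta g}$. Given the road, the arcs carry independent *responses* $y$, with law $P_{on}$ on the road and $P_{off}$ elsewhere. These three laws form the *ensemble*.

The tree is infinite, but in the problem of size $N$ only the top $N$ levels can be read. The subtree below $x_i$ is a copy of the whole model, independent of the turns and responses in the top $i$ levels.

A response is an infinite sequence of binary digits. This covers real numbers, vectors, and any standard Borel space. We say the *alphabet size* is $J\geq2$ if the response is a $\lceil\log_2J\rceil$-digit code for one of $J$ letters, followed by zeros. Using natural logarithms, the order parameter of [6] is

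$$K=-2\log\Big\{\sum_a\sqrt{P_{\Delta g}(a)}\int\sqrt{dP_{on}\,dP_{off}}\Big\}.\tag{1}$$

An algorithm chooses each action as a measurable function of what it has seen and of an independent random seed. It makes *probes* and then outputs a node $w$ of depth $N$. Its *error* is the number of false arcs, $N-\max\{i:w_i=x_i\}$. Its *cost* is the number of probes. We treat two models.

* **Expansion model** [6]. A probe expands a generated node. This generates its children and reveals their $Q$ responses. Initially only the root is generated, and the output must have been generated.
* **Testing model** [10]. A probe reveals the response on any one arc, and any output is allowed.

In either model an expansion costs at most $Q$ probes. Our algorithms pay again when they repeat a probe.

Call an algorithm *informed* if it may depend on the ensemble. Let $c_N(\delta)N$ be the infimum of the expected cost over informed algorithms with expected error at most $\delta N$. Let $\mathcal E_N$ be the infimum of the expected error over informed algorithms of unlimited cost. Our benchmarks are

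$$c^*=\sup_{\delta>0}\,\liminf_{N\to\infty}c_N(\delta),\qquad \mathcal E^*=\liminf_{N\to\infty}\mathcal E_N.\tag{2}$$

Every algorithm with expected error $o(N)$ has expected cost at least $(c^*-o(1))N$. Every algorithm has expected error at least the Bayes risk $\mathcal E_N$. The value of $c^*$ depends on the model.

## 3 Exponential Bounds for Approximate Rewards

We cannot use the exact log posterior, so we need bounds for rewards which are only roughly right. Theorems 1 and 2 are standard in substance [22],[9], and we prove them in the form we need.

A *reward of grade* $q$, for an integer $q\ge2$, is a function $r(a,y)$ of the turn and of finitely many digits of the response. Its values are multiples of $1/q$ in $[-R,R]$, where $R=q+\lceil\log Q\rceil$. Put $\beta=1-1/q$ and

$$A_{off}(r)=\sum_a\int e^{r(a,y)}dP_{off}(y),\qquad A_{on}(r)=\sum_aP_{\Delta g}(a)\int e^{-r(a,y)}dP_{on}(y).$$

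We call $r$ *safe* if $A_{off}(r)\le\beta$, and *good* if also $A_{on}(r)\le\beta$.

**Theorem 1.** *Suppose $K\ge\kappa>0$, and let $q_0=\lceil6/(1-e^{-\kappa/2})\rceil$. There is a reward $r^\circ$ of grade $q_0$ with $A_{off}(r^\circ),A_{on}(r^\circ)\le1-3/q_0$. For alphabet size $J$, it uses $\lceil\log_2J\rceil$ digits.*

**Proof.** The quantity in braces in (1) is at most $1-6/q_0$. By Lemma 1 of the Appendix, we can truncate the responses to finitely many digits so that it is at most $1-5/q_0$. For alphabet size $J$, truncation to $\lceil\log_2J\rceil$ digits changes nothing.

For the truncated laws take $\frac12\log\{P_{\Delta g}(a)P_{on}(y)/P_{off}(y)\}$, reading $0/0$ as $0$, and clip it to $[-R,R]$. Both $A_{off}$ and $A_{on}$ are then at most $1-5/q_0+Qe^{-R}\le1-4/q_0$. Rounding to the nearest multiple of $1/q_0$ multiplies them by at most $e^{1/(2q_0)}\le1+1/q_0$. ∎

Let $S(v)$ be the sum of $r$ along the path to $v$. A heuristic which is constant per arc, as in [6], is absorbed into $r$. The *A\* search to depth $n$* begins with the start node in its queue. It repeatedly removes a node of largest $S$, breaking ties by a fixed rule. It outputs this node if it has depth $n$, and otherwise expands it and enters its children. Depths are measured from the start node.

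**Theorem 2.** *Let $r$ be good, of grade $q$. Let $T_n$ and $\mathrm{Err}_n$ be the number of expansions and the error of the A\* search to depth $n$ from the root. Then*

$$\mathbb E\,T_n\le\{1+(q-1)^2\}n,\qquad \Pr\{\mathrm{Err}_n=k\}\le(q-1)\beta^k\quad(k\ge1).$$

*In particular, $\Pr\{\mathrm{Err}_n>h\}\le q^2\beta^h$ and $\mathbb E\,\mathrm{Err}_n\le q(q-1)^2$. Moreover $\|T_n\|_p\le Cn$, where $p>1$ and $C$ are explicit functions of $Q$ and $q$.*

**Proof.** We use the onion peeling of [6]. Let $F_i$ be the set of off-road nodes whose deepest road ancestor is $x_i$. When a node $v\in F_i$ is removed, the queue contains a road node $x_j$ with $j>i$, and $S(v)\ge S(x_j)$. So the number of removed nodes of $F_i$ at depth $i+k$ is at most $U_{i,k}V_i$, where

$$U_{i,k}=\sum_{v\in F_i\text{ of depth }i+k}e^{S(v)-S(x_i)},\qquad V_i=\sum_{j>i}e^{S(x_i)-S(x_j)}.$$

Let $Z_k$ be the sum of $e^{S(v)}$ over level $k$ of a tree containing only clutter. Given the road and its responses, $U_{i,k}$ is distributed as $Z_k$ with one of the $Q$ branches deleted. Hence $\|U_{i,k}V_i\|_p\le\|Z_k\|_p\|V_i\|_p$ for all $p\ge1$.

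We have $\mathbb EZ_k=A_{off}(r)^k\le\beta^k$ and $\mathbb EV_i\le\sum_{j\ge1}\beta^j=q-1$. Also $T_n\le n+\sum_{i<n}\sum_{k\ge1}U_{i,k}V_i$, and $\mathrm{Err}_n=k$ implies $U_{n-k,k}V_{n-k}\ge1$. This gives all but the last claim.

Choose $p$ so that $(Qe^R)^{p-1}=\beta^{-1/2}$. Both $Z_1$ and the value of $e^{-r}$ on a road arc are bounded by $Qe^R$ and have mean at most $\beta$. So their $p$-norms are at most $\lambda=\beta^{1/(2p)}<1$. Minkowski's inequality, conditional on the first level, gives $\|Z_k\|_p\le\|Z_1\|_p\|Z_{k-1}\|_p$, and hence $\|Z_k\|_p\le\lambda^k$. Similarly $\|V_i\|_p\le\lambda/(1-\lambda)$. We may take $C=1+\lambda^2/(1-\lambda)^2$. ∎

Next we need a way to trust a search before we know that its reward is good. Call a node $w$ at depth $3h$ *confirmed* if $S(w)\ge S(w_i)$ for all $0\le i\le h$. The first part of the next theorem assumes nothing about $P_{on}$ or $P_{\Delta g}$.

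**Theorem 3.** *(i) If $r$ is safe, the probability that some confirmed node $w$ at depth $3h$ has $w_h\ne x_h$ is at most $q\beta^{2h}$. (ii) If $r$ is good, the A\* search to depth $3h$ outputs a confirmed node with probability at least $1-2q^2\beta^h$.*

**Proof.** (i) Such a node lies in $F_i$ for some $i<h$ and forces $U_{i,3h-i}\ge1$. The probability is at most $\sum_{i<h}\beta^{3h-i}$.

(ii) Except with probability $q^2\beta^h$, the output $w$ has error at most $h$. Then $w_i=x_i$ for $i\le h$, and $S(w)\ge S(x_j)$ for some $j\ge2h$. So $w$ is confirmed unless $S(x_j)<S(x_i)$ for some $i\le h$ and $j\ge2h$. By Markov's inequality each such event has probability at most $\beta^{j-i}$. These bounds sum to at most $q^2\beta^h$. ∎

We also use Hoeffding's inequality [12]. An average of $n$ independent variables in $[0,D]$ differs from its mean by more than $\delta$ with probability at most $2e^{-2n\delta^2/D^2}$.

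## 4 Tree Search: A* with a Learnt Reward

This section proves linear convergence without knowledge of the ensemble. The constants are explicit but not optimal. The first three steps of the algorithm are reused in section (5).

### 4.1 Convergence without Training Data

Put $n=\lceil\sqrt N\rceil$ and $s=\lfloor(\log N)/10\rfloor$. Describe a reward by writing its grade and its number of digits in unary, followed by its table of values in binary. The *candidates* are the rewards whose description has at most $s$ bits. There are at most $2N^{1/10}$ of them, and each has grade $q\le s$.

**Algorithm I.**

1. Expand the tree fully down to the first level with at least $n$ arcs. For each candidate, let $\hat A_{off}(r)$ be the average of $\sum_ae^{r(a,y)}$ over the responses $y$ in that level. Keep the candidates with $\hat A_{off}(r)\le1-2/q$.
2. For each kept candidate, run a separate A\* search to depth $3n$. The searches take one step each in rotation. Drop a search if it ends at an unconfirmed node. Stop as soon as one outputs a node $w$ which is confirmed for its own reward.
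3. Let $\hat A_{on}(r)$ be the average of $e^{-r}$ over the first $n$ arcs of the path to $w$. Among the kept candidates with $\hat A_{on}(r)\le1-2/q$, select the first of least grade.
4. Run A\* with the selected reward from $w_n$ to level $N$.

The averages are computed to within $1/N$. The algorithm *gives up* if a step cannot be carried out or its cost reaches $N^3$. It then outputs an arbitrary path, using at most $N$ more expansions.

**Theorem 4.** *For every ensemble with $K\ge\kappa>0$ there is an $N_0$ such that, for $N\ge N_0$, Algorithm I makes at most $q_0^2N$ expected expansions and has expected error at most $q_0^3$. For alphabet size $J$ we can take $N_0=e^{CJ}$, with $C$ depending only on $Q$ and $\kappa$.*

**Proof.** Assume $s$ is large enough that $r^\circ$ is a candidate. For alphabet size $J$, its description has $O(J)$ bits. This implied constant, and all others in the proof, are independent of the ensemble given $Q$ and $\kappa$. Call a probability *negligible* if it is $O(N^{-j})$ for every $j$.

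Let $\tilde A_{on}(r)$ be the average of step 3 computed along the true road. Let $\tilde r$ be the reward selected using these averages. Let $\Omega$ be the event that, for every candidate,

$$|\hat A_{off}(r)-A_{off}(r)|\le1/s,\qquad|\tilde A_{on}(r)-A_{on}(r)|\le1/s.$$

All the averaged terms lie in $[0,eQ^2N^{1/10}]$. Given the road, the responses used in step 1 are independent, and all but one have law $P_{off}$. That one shifts the mean by $O(N^{-2/5})$. So Hoeffding's inequality shows that $\Omega$ fails with negligible probability.

On $\Omega$ every kept candidate is safe, and $r^\circ$ passes both tests. Hence $\tilde r$ exists, is good, and has grade at most $q_0$. Both $\Omega$ and $\tilde r$ depend only on the turns and responses in the top $n$ levels. They are therefore independent of the subtree below $x_n$.

Let $\Omega'$ be the event that no safe candidate has a confirmed node $w$ at depth $3n$ with $w_n\ne x_n$, and that the search with $r^\circ$ outputs a confirmed node. Every candidate has $\beta^n\le e^{-n/s}$. So by Theorem 3, $\Omega'$ fails with negligible probability.

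First ignore the limit $N^3$. On $\Omega\cap\Omega'$, step 2 finds $w_n=x_n$ and ends no later than the search with $r^\circ$. By Theorem 2, steps 1 and 2 contribute $O(N^{1/10}n)=O(N^{3/5})$ expected expansions on this event. Step 4 is then the search with $\tilde r$ from $x_n$. We bound its contribution by enlarging the event to $\Omega$ and applying Theorem 2 conditionally on the top $n$ levels. Thus $\Omega\cap\Omega'$ contributes at most

$$\{1+(q_0-1)^2\}N+O(N^{3/5})\qquad\text{and}\qquad q_0(q_0-1)^2$$

to the expected expansions and the expected error respectively.

Now restore the limit. By Markov's inequality, the probability that $\Omega\cap\Omega'$ holds and the limit is reached is $O(N^{-2})$. This adds $O(1/N)$ to both expectations. Outside $\Omega\cap\Omega'$ the cost is $O(N^3)$ and the error is at most $N$, which adds $o(1)$. Both bounds follow once $N$ exceeds a constant depending on $Q$ and $\kappa$. ∎

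### 4.2 Sorting and Total Running Time

Coughlan and Yuille point out that their bound on the expected sorting time per node need not give linear expected total time. Our rewards lie on a grid, so the bucket queue of Jelinek [15] closes this gap. We use a random access machine with words of $O(\log N)$ bits, on which fetching $s$ digits of a response takes unit time.

**Theorem 5.** *If $K>0$, the expected running time of Algorithm I is $O(N)$.*

**Proof.** Keep one list for each value of $qS$, in an array grown by doubling, and a pointer to the highest non-empty list. An expansion raises the pointer by at most $qR$. After $T$ expansions every entry has $S\ge-RT$. So the pointer descends at most $2qRT$ places in total, and the search takes time $O((Q+qR)T)$.

The reward $\tilde r$ has grade at most $q_0$ on $\Omega$, and every candidate has $qR=O(\log^2N)$. By the proof of Theorem 4, step 4 takes expected time $O(N)$ on $\Omega\cap\Omega'$. Everything else, including the averages, contributes $N^{3/5}(\log N)^{O(1)}$. ∎

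### 4.3 The Price of a Large Alphabet

By Theorems 1 and 2, an informed search meets the bounds of Theorem 4 for every $N$, whatever the alphabet. We now show that without the ensemble the road must be exponentially long in $J$. The proof combines a reduction to guessing, as in [3], with a coincidence argument, as in [20].

**Theorem 6.** *Fix $Q$ and $\kappa>0$. There is a $c>0$ such that the following holds for all large $J$, all $N\ge J$, and every algorithm in either model. On some ensemble with alphabet size $J$ and $K\ge\kappa$, the algorithm has expected cost at least $e^{cJ}$ or expected error at least $N/4$.*

**Proof.** Put $M=\lceil Qe^\kappa\rceil$, and form $G=\lfloor J/M\rfloor$ disjoint groups of $M$ letters. Let $P_{\Delta g}$ be uniform, and let $P_{off}$ be uniform on these $GM$ letters. Mark one letter in each group, and let $P_{on}$ be uniform on the marked letters. Then $K=\log(M/Q)\ge\kappa$. We choose the marks independently and uniformly, and average over them. Put

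$$\ell=\Big\lfloor\frac{G\log Q}{10\log M}\Big\rfloor,\qquad T=\lfloor Q^{\ell/2}/10\rfloor-1.$$

Form a second image by redrawing the road responses below depth $\ell$ from $P_{off}$. Run the algorithm on it, with the same seed, for at most $T$ probes. Let $\Lambda$ consist of the nodes at depth $\ell$ below which it reads an arc, together with the depth-$\ell$ ancestor of its output, if there is one. Then $|\Lambda|\le T+1$.

The runs on the two images agree until an arc below $x_\ell$ is read. So if the original run makes at most $T$ probes and outputs a descendant of $x_\ell$, then $x_\ell\in\Lambda$.

For $v$ at depth $\ell$, let $\rho(v)$ be $\ell$ minus the number of distinct groups seen along the path to $v$. Given $x_\ell=v$, the density of the second image with respect to pure clutter is either $M^{\rho(v)}$ or $0$.

The groups seen along the road are independent and uniform, so $\mathbb E\rho(x_\ell)\le\ell^2/(2G)$. Hence $\rho(x_\ell)$ exceeds $\rho_0=\ell\log Q/(2\log M)$ with probability at most $1/10$. It follows that

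$$\Pr\{x_\ell\in\Lambda\}\le\frac1{10}+\mathbb E_{\rm clutter}\sum_{v\in\Lambda}Q^{-\ell}M^{\rho_0}\le\frac1{10}+(T+1)Q^{-\ell/2}\le\frac15.$$

Suppose the averaged cost is at most $T/4$. Then the cost exceeds $T$ with probability at most $1/4$. So with probability at least $1/2$ the output is not a descendant of $x_\ell$, and its error exceeds $N-\ell\ge N/2$.

Thus the averaged cost exceeds $T/4\ge e^{cJ}$, or the averaged error is at least $N/4$. The same holds for some choice of marks. ∎

**Comment** Take $N=\lfloor e^{cJ/2}\rfloor$. For large $J$, no algorithm meets both bounds of Theorem 4 on all these ensembles. The best possible $N_0$ is therefore $e^{\Theta(J)}$. For continuous responses, $N_0$ cannot be bounded in terms of $Q$ and $\kappa$.

## 5 Tree Search: The Optimal Constant and the Optimal Error

We now turn to the main result. We must compete with informed algorithms of which we have no description. We will show that each can be replaced by a finite procedure which can be learnt and then repeated along the road. The difficulty is that repetition accumulates failures, and that the search may waste a great deal of work after a failure.

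### 5.1 From Short Procedures to Long Ones

A *procedure* $\Pi$ of *stride* $L$ is a deterministic algorithm which starts at a node, reads only arcs below it, and returns a descendant $L$ levels down. It acts in the same way at every start node.

When $\Pi$ is started at a road node $x_i$, let $t(\Pi)$ be its expected cost and $\mathrm{err}(\Pi)$ its expected error. Let $\epsilon(\Pi)$ be the probability that it *fails*, by returning an off-road node. Let $\bar t(\Pi)$ be its largest cost on any data.

A *macro* is a procedure given by a finite decision tree, which uses finitely many digits of each response. Its *depth* $d$ is the number of levels within which it reads and returns. A macro of stride $\ell$ is *lean* if $\bar t\le\ell^2$.

Fix a good reward of grade $q$. Given $\Pi$ of stride $L$, put $h=\lceil\sqrt L\rceil$ and $W=\lceil\exp(L^{1/4})\rceil$. The *checked* procedure $\Pi^+$, started at $u$, acts as follows.

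* (a) Run $\Pi$ from $u$, and obtain $v$.
* (b) Run A\* from $v$ to depth $3h$, allowing at most $L^{3/4}$ expansions. If it outputs a confirmed node, return $v$.
* (c) Otherwise run A\* from $u$ to depth $L+h$, allowing at most $W$ expansions. Return the depth-$L$ ancestor of its output. If it does not finish, walk down an arbitrary path of length $L$ and return its end.

Set $\Pi_0=\Pi$. Let $\Pi_{k+1}$ run $\Pi_k^+$ twice, the second time from the node returned by the first. The next theorem shows that this makes $\Pi$ very reliable at a small extra cost per arc.

**Theorem 7.** *There are positive constants $C_0$, $c$ and $\gamma<1$, computable from $Q$ and $q$ alone, with the following property. Let $\Pi$ be a lean macro of stride $\ell$ and depth $d$, and define*

$$\Phi_q(\Pi)=\frac{t(\Pi)}{\ell}+C_0\Big\{\epsilon(\Pi)+\frac1\ell\Big\}^{\gamma}.\tag{3}$$

*For every $k\ge0$, the procedure $\Pi_k^+$ has stride $L=2^k\ell$, reads at most $L+\max(d,3\lceil\sqrt L\rceil)$ levels, and satisfies*

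$$t(\Pi_k^+)\le\Phi_q(\Pi)\,L,\qquad\epsilon(\Pi_k^+)\le C_0\exp(-cL^{1/4}).$$

**Proof.** The claims about the stride and the levels read follow by induction. Below, $C$ and $c$ denote positive constants computable from $Q$ and $q$. We first study one check of an arbitrary procedure of stride $L$, started at the root. Write $t,\epsilon,\bar t$ for its parameters and $t^+,\epsilon^+,\bar t^+$ for those of the checked procedure.

*Cost of a check.* Step (c) is reached only if (a) fails, or if the search from $x_L$ is too long or ends unconfirmed. By Theorems 2 and 3, this has probability at most

$$\epsilon+3hq^2L^{-3/4}+2q^2\beta^h\le\epsilon+CL^{-1/4}.$$

Step (c) costs at most $Q(T_{L+h}+L)$, which has $p$-norm at most $CL$. Step (b) costs at most $QL^{3/4}$. With $\gamma=(1-1/p)/4$, Hölder's inequality gives the first of the bounds

$$t^+\le t+CL(\epsilon+1/L)^\gamma,\qquad\bar t^+\le\bar t+3QLW.\tag{4}$$

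The second follows from the limits in (b) and (c).

*Failure of a check.* Step (a) may already have looked below $v$, so we cannot treat the subtree of $v$ as fresh. Condition on the road. For each off-road node $z$ at depth $L$, let $B_z$ be the event that (a) reads an arc below $z$ or returns $z$.

The event $B_z$ is determined by the responses which are not below $z$, since we can stop (a) at its first attempt to read below $z$. It is therefore independent of the event $D_z$ that some node $w$, $3h$ levels below $z$, has $S(w)\ge S(z)$. We have $\Pr(D_z)\le\mathbb EZ_{3h}\le\beta^{3h}$. At most $\bar t+1$ of the events $B_z$ occur. So (b) returns an off-road node with probability at most

$$\sum_z\Pr(B_z)\Pr(D_z)\le(\bar t+1)\beta^{3h}.$$

Step (c) fails only if $\mathrm{Err}_{L+h}>h$ or $T_{L+h}>W$. Hence

$$\epsilon^+\le(\bar t+1)\beta^{3h}+q^2\beta^h+C(L/W)^p.\tag{5}$$

This bound does not involve $\epsilon$.

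*Doubling.* Use the subscript $k$ for quantities belonging to $\Pi_k$. If the first run of $\Pi_k^+$ succeeds, the second is the run from $x_{L_k}$. Otherwise the second costs at most $\bar t_k^+$. So, without any use of independence,

$$t_{k+1}\le2t_k^++\epsilon_k^+\bar t_k^+,\qquad\epsilon_{k+1}\le2\epsilon_k^+,\qquad\bar t_{k+1}\le2\bar t_k^+.\tag{6}$$

Since $\Pi$ is lean, (4) and (6) show that $\bar t_k/L_k$ and $\bar t_k^+/L_k$ are both at most

$$\ell+3Q(k+1)W_k\le4QL_kW_k.$$

Substituting in (5), we find that $\epsilon_k^+$ and $\epsilon_k^+\bar t_k^+$ are both at most

$$CL_k^4W_k^2\beta^{\sqrt{L_k}}+CL_k^{p+2}W_k^{1-p}\le C\exp(-cL_k^{1/4}).$$

Here we used $p>1$. This proves the bound on the failure probability. Finally, (4) and (6) give

$$\frac{t_0^+}{L_0}\le\frac{t_0}{\ell}+C(\epsilon_0+1/\ell)^\gamma,\qquad\frac{t_{k+1}^+}{L_{k+1}}\le\frac{t_k^+}{L_k}+CL_k^{-\gamma}.$$

The increments form a geometric series with sum at most $C\ell^{-\gamma}$, which proves the bound on the cost. ∎

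### 5.2 Macros Approach the Benchmarks

We next show that restricting attention to macros loses nothing.

**Theorem 8.** *Suppose $K>0$. (i) For every $q$, the infimum of $\Phi_q$ over lean macros is at most $c^*$. (ii) For every $\ell$, the infimum of $\mathrm{err}(\Gamma)$ over macros $\Gamma$ with stride and depth $\ell$ is $\mathcal E_\ell$.*

**Proof.** (i) Theorems 1 and 2 show that $c^*$ is finite. Fix $0<\delta<1/2$. By (2), for arbitrarily large $d$ there is an algorithm for size $d$ with expected cost at most $(c^*+\delta)d$ and expected error at most $\delta^3d$. Let it return the ancestor of its output at depth $\ell=\lfloor(1-\delta)d\rfloor$. By Markov's inequality it fails with probability at most $\delta^2$.

If its cost reaches $\ell^2-\ell$, interrupt it and walk down a fixed path of length $\ell$. This takes at most $\ell$ more probes, so the cost never exceeds $\ell^2$. The interruption has probability $O(1/d)$. For large $d$ we therefore have

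$$t/\ell+\epsilon/\delta<c_\delta:=(c^*+\delta)/(1-\delta)+2\delta.\tag{7}$$

The left side is an average over the random seed. So (7) holds for some fixed seed.

Only finitely many legal sequences of probes can precede the interruption. For each, the next action is a measurable function of finitely many responses, with values in a finite set of legal actions. By Lemma 2 of the Appendix, we can replace all these functions by functions of finitely many digits, changing the run with arbitrarily small probability. The cost is bounded, so (7) is preserved. We obtain a lean macro with

$$\Phi_q\le c_\delta+C_0(\delta c_\delta+1/\ell)^\gamma.$$

Let $d\to\infty$ and then $\delta\to0$.

(ii) Take any algorithm for size $\ell$, and fix a seed which does not increase its expected error. Its output is a function of the responses in the top $\ell$ levels. Apply Lemma 2 to this function, and let the macro read all these levels. ∎

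### 5.3 Optimal Convergence

Describe a macro by writing its stride, depth, number of digits and largest cost in unary, followed by its decision tree. The *candidate macros* are those whose description has at most $s$ bits. There are at most $2N^{1/10}$ of them, each has depth and cost at most $s$, and every macro is a candidate for large $N$. Put $\tau_q(\ell)=q\sum_{k>\ell}k\beta^k$.

**Algorithm II.** Perform steps 1–3 of Algorithm I, obtaining $w_0,\dots,w_n$ and a reward of grade $q$. Keep the same rule for giving up, and continue as follows.

4. Run each candidate macro from the nodes $w_{is}$, $0\le i<\lfloor n/s\rfloor$. Estimate its $t$, $\epsilon$ and $\mathrm{err}$ by averaging, treating $w_0,\dots,w_n$ as the road.
5. Using these estimates, select a lean candidate $\Pi$ which minimizes $\Phi_q$. Among the candidates whose depth equals their stride $\ell$, select a macro $\Gamma$ which minimizes $\mathrm{err}+\tau_q(\ell)$. Both minimizations need only be accurate to within $1/s$.
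6. Choose $k$ so that the stride $L$ of $\Pi_k^+$ lies in $[\sqrt N,2\sqrt N)$. Starting from $w_n$, apply $\Pi_k^+$ repeatedly while at least $4\sqrt N$ levels remain.
7. Run A\* from the current node to level $N$. Go back from its output by the stride $\ell_\Gamma$ of $\Gamma$, run $\Gamma$ there, and output the result.

Apart from the choice of model, the algorithm depends only on $N$ and $Q$. Our main theorem says that it attains both benchmarks at once.

**Theorem 9.** *In either the expansion model or the testing model, and for every ensemble with $K>0$, the benchmarks $c^*$ and $\mathcal E^*$ are finite and Algorithm II satisfies*

$$\lim_{N\to\infty}\frac{\mathbb E[\mathrm{cost}]}{N}=c^*,\qquad\lim_{N\to\infty}\mathbb E[\mathrm{error}]=\mathcal E^*.$$

**Proof.** Finiteness follows from Theorems 1 and 2. Fix a finite $\kappa\in(0,K]$, and use the notation from the proof of Theorem 4.

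*Selection.* Consider the estimates of step 4 computed along the true road. The runs from $x_0,x_s,x_{2s},\dots$ are i.i.d., because each involves only the $s$ levels below its start. Their costs and errors are at most $s$. Add to the definition of $\Omega$ the requirement that all these estimates are accurate to within $1/s$. By Hoeffding's inequality, $\Omega$ still fails with negligible probability.

Let $\Pi$ and $\Gamma$ be the macros selected from these estimates and the grade $q$ of $\tilde r$. Then $\Omega,\tilde r,\Pi,\Gamma$ depend only on the top $n$ levels. They are jointly independent of the subtree below $x_n$.

On $\Omega$ the grade lies in the finite set $\{2,\dots,q_0\}$, and each estimate of $\Phi_q$ is accurate to within $1/s+C_0s^{-\gamma}$. Every macro is eventually a candidate, and $\tau_q(\ell)\to0$ as $\ell\to\infty$. So Theorem 8 gives, uniformly on $\Omega$,

$$\Phi_q(\Pi)\le c^*+o(1),\qquad\mathrm{err}(\Gamma)+\tau_q(\ell_\Gamma)\le\mathcal E^*+o(1).\tag{8}$$

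*An ideal run.* On $\Omega$, define an ideal version of steps 6 and 7 which uses $\tilde r,\Pi,\Gamma$. It starts the successive applications of $\Pi_k^+$, and then the final A\* search, at the true nodes $x_n,x_{n+L},x_{n+2L},\dots$. Condition on the top $n$ levels. By Theorems 7 and 2, the expected cost of the ideal run is at most $\Phi_q(\Pi)N+O(\sqrt N)$. For large $N$, Theorem 7 also shows that it reads nothing below level $N$.

If the error of its final A\* search exceeds $\ell_\Gamma$, then running $\Gamma$ leaves that error unchanged. By Theorem 2 this case contributes at most $\tau_q(\ell_\Gamma)$ to the expected error. Otherwise $\Gamma$ starts at $x_{N-\ell_\Gamma}$, and this case contributes at most $\mathrm{err}(\Gamma)$.

*The actual run.* Let $\Omega''$ be the event that $\Omega\cap\Omega'$ holds and no ideal application of $\Pi_k^+$ fails. By Theorem 7, given the top $n$ levels, some application fails with probability at most $NC_0\exp(-cN^{1/8})$. So $\Omega''$ fails with negligible probability.

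On $\Omega''$, steps 6 and 7 coincide with the ideal run unless the cost reaches $N^3$. Steps 1–5 contribute $O(N^{3/5})$ to the expected cost on this event. As in Theorem 4, the limit $N^3$ and the complement of $\Omega''$ add only $o(1)$ to either expectation. With (8), we obtain

$$\mathbb E[\mathrm{cost}]\le(c^*+o(1))N,\qquad\mathbb E[\mathrm{error}]\le\mathcal E^*+o(1).$$

*Lower bounds.* The expected error is at least $\mathcal E_N$. It is also bounded, so for each $\delta>0$ the expected cost is at least $c_N(\delta)N$ for large $N$. Both limits now follow from (2). ∎

**Comment** The condition $\Psi_1>\log Q$ implies $K>0$. So Theorem 9 covers every ensemble in Theorem 5 of [6], and no choice of heuristic or pruning rule can improve on its leading constant or its limiting error. Since $c^*$ allows $o(N)$ errors and $\mathcal E^*$ allows exponential cost, it also shows that there is no first-order trade-off between speed and accuracy.

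An A\* search reads at least $QN$ arcs, whatever its heuristic. In the testing model, Algorithm II can beat this by an arbitrarily large factor.

**Corollary 1.** *Fix $Q$ and $P_{on}\ne P_{off}$, and let $\eta=1-\max_aP_{\Delta g}(a)>0$. In the testing model, $c^*=O(\eta^{\gamma/2})$ as $\eta\to0$, for some $\gamma>0$.*

**Proof.** By (1), $K$ is bounded away from zero for small $\eta$. So there is a good reward of one fixed grade $q_0$. Let $\Pi$ take the most probable turn $\ell=\lceil\eta^{-1/2}\rceil$ times without probing. Then $t(\Pi)=0$ and $\epsilon(\Pi)\le2\sqrt\eta$.

Consider the informed algorithm which uses this reward and this macro in step 6, starts at the root, ends with A\*, and gives up at cost $N^3$. As in the proof of Theorem 9, it has bounded expected error and expected cost at most $(\Phi_{q_0}(\Pi)+o(1))N$. Hence $c^*\le C_0(3\sqrt\eta)^\gamma$. ∎

## 6 Conclusion

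When the order parameter is positive, a single unlabelled image contains enough information to search it as well as if the ensemble were known. This holds for the leading constant of the cost and for the limiting error simultaneously. The price of ignorance is confined to short roads: for alphabet size $J$, linear cost can be guaranteed only from length $e^{\Theta(J)}$ onwards.

The results have limits. We make no claim for $K\le0$. We give no closed form for $c^*$ and no rate of convergence in Theorem 9. Our algorithms enumerate their candidates, so they establish what is possible and are not practical designs. It would be interesting to find efficient versions, and to treat statistics which are correlated or which drift along the road.

## Appendix: Approximation by Finitely Many Digits

Both lemmas are standard consequences of the martingale convergence theorem.

**Lemma 1.** *The value of $\int\sqrt{dP_{on}dP_{off}}$ for responses truncated to $b$ digits tends to its untruncated value as $b\to\infty$.*

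**Proof.** Let $f,g\le2$ be the densities of $P_{on},P_{off}$ with respect to $\mu=(P_{on}+P_{off})/2$. The truncated value is $\int\sqrt{f_bg_b}\,d\mu$, where $f_b,g_b$ are the conditional expectations of $f,g$ given the first $b$ digits. These converge to $f,g$ almost everywhere, and bounded convergence applies. ∎

**Lemma 2.** *Let $F$ be a measurable function of finitely many responses, with values in a finite set. There are functions $F_b$ of the first $b$ digits of these responses, with values in the same set, such that $\Pr\{F_b\ne F\}\to0$.*

**Proof.** Let $F_b$ be a most probable value of $F$ given these digits. For each value $z$, the conditional probability that $F=z$ tends almost surely to the indicator of that event. So almost surely $F_b=F$ for all large $b$. ∎
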